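\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Size-Independent Approximate Stability in\\ Matching Games with Additive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching game with additive externalities may have no setwise stable matching, and it is NP-hard to
tell whether it has one. We show that under neutral or pessimistic behaviour an approximately stable
matching always exists, with a guarantee that does not depend on the size of the market or of the
deviating coalition. Measure each agent's utility from its worst matching, in units of the largest
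absolute value it assigns to a single match. For arbitrary quotas and values of arbitrary sign, we
compute in polynomial time a matching at which every deviating coalition has a member who gains only
$O((s+1)\log^2(s+2))$, where $s$ is that member's current utility. Under neutral behaviour this is
optimal up to the logarithmic factor. For many-to-many matchings without quotas we improve the bound
to $s+O(\sqrt{s+1}\log(s+2))$. No size-independent guarantee of this form holds under optimistic
behaviour, and no purely multiplicative guarantee holds even under pessimism.
\end{abstract}

\section{Introduction}

Two-sided matching is a standard model of labour markets, school admissions and partnerships between
firms. Much of its usefulness comes from the theorem of Gale and Shapley~\cite{GS}: a stable matching
exists and can be found quickly. The theorem assumes that agents care only about their own partners.
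When they also care about the matches formed by others, stable matchings can fail to exist.

Br\^anzei, Michalak, Rahwan, Larson and Jennings~\cite{BMRLJ} proposed a compact model of such
externalities, in which every match has a value to every agent and the values add up. Their findings on
setwise stability, which allows coalitions of any size to deviate, are largely negative. Under both
neutral and pessimistic reasoning the stable set can be empty, deciding whether it is nonempty is
NP-hard, and testing a given matching is coNP-complete. Their existence theorems concern deviations by
at most two agents. They ask for a fuller theory of stability with externalities, in matchings and in
network formation.

Since exact stability is unavailable, the basic question for such a theory is how unstable the best
matching has to be. Even if no single match is worth more than one unit to anybody, a large coalition
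can change many matches at once, and the gain of each member can be of the order of the whole market.
This happens even at pairwise stable matchings (Example~\ref{ex:pairwise}). One might therefore expect
the unavoidable instability to grow with the number of agents. We prove that it can be bounded by a
nearly linear function of what the agents already receive, whatever their number.

Our results are as follows. Scale each agent's values so that no match, including the agent's own, has
absolute value above one. The \emph{surplus} of an agent is its utility minus the utility of its worst
matching. For non-negative values this is just its utility. Let $g$ be any non-decreasing positive
function with $\sum_{k\ge0}1/g(k)\le 1$, for instance one of order $k\log^2k$.
\begin{itemize}
\item Every game, with any quotas and any signs, has a matching at which each neutral or pessimistic
coalition contains a member who gains at most $64\,g(\ceil{s})$, where $s$ is that member's surplus.
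For efficiently computable $g$, the matching is found in deterministic polynomial time
(Theorem~\ref{thm:signed}).
\item For non-negative values the constant is $9$ (Theorem~\ref{thm:nonneg}). This case extends to
network formation with monotone submodular utilities (Corollary~\ref{cor:networks}).
\item For many-to-many matchings without quotas the gain can be held to $s+O(\sqrt{s+1}\log(s+2))$
(Theorem~\ref{thm:noquota}). Up to lower order terms, no coalition can more than double the surplus of
all its members.
\item Under neutral reasoning a gain linear in $s$ is unavoidable, both without quotas
(Example~\ref{ex:three}) and in one-to-one games with non-negative values (Theorem~\ref{thm:lower}).
The general guarantee cannot be extended to optimistic agents, cannot be made purely multiplicative,
and fails if an agent's own matches are left out of its unit (Theorems~\ref{thm:opt}
and~\ref{thm:pess}).
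\end{itemize}

The main algorithm gives every agent a budget of artificial money and runs a local search on a
budget-weighted concave welfare function. A match earns money from the agents who benefit from it, and
the earnings are credited to its two endpoints. If every budget covers its owner's income, a local
optimum is approximately stable. This requirement is circular: raising a budget changes the matching,
which changes the incomes, which forces further raises. Our key lemma shows that the feedback dies out
when $\sum 1/g(k)$ is small, so that the total budget stays linear in the number of agents. The
argument needs no fixed-point theorem and no rounding of fractional matchings.

\section{The Model}

The set of agents is $N=M\cup W$, with $M$ and $W$ disjoint and $n=|N|$. The admissible
\emph{matches} form a set $E\subseteq M\times W$. Each agent $z$ has an integer \emph{quota}
$1\le q_z\le n$, and a \emph{matching} is a set $\A\subseteq E$ in which every $z$ has at most $q_z$
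matches. The game is \emph{one-to-one} if all quotas equal $1$, and it has \emph{no quotas} if they all
equal $n$. These are the two settings of~\cite{BMRLJ}, where $E=M\times W$.

Match $e$ has value $\Pi(e|z)$ to agent $z$, whether or not $z$ is an endpoint of $e$. Utility is not
transferable. The \emph{utility} and \emph{surplus} of $z$ are
\[
u(z,\A)=\sum_{e\in\A}\Pi(e|z),\qquad s(z,\A)=u(z,\A)-\min_{\A'}u(z,\A'),
\]
where the minimum is over all matchings. If $\Pi\ge0$, then $s=u$. Except in Theorem~\ref{thm:pess},
we scale the values of each agent separately so that $|\Pi(e|z)|\le1$. This does not change anybody's
preferences.

\begin{definition}[Deviation]
A nonempty coalition $B\subseteq N$ can \emph{deviate} from a matching $\A$ to a matching $\A'$ if
every match in $\A'\setminus\A$ has both endpoints in $B$, and every match in $\A\setminus\A'$ has at
least one endpoint in $B$.
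\end{definition}

In~\cite{BMRLJ} every member of $B$ must also form or cut a match. Our positive results hold without
this requirement, and the coalitions in our negative results satisfy it.

After a deviation, the agents outside $B$ may react by cutting their matches and forming new ones among
themselves. Following~\cite{BMRLJ}, a \emph{neutral} member of $B$ expects no reaction, a
\emph{pessimistic} member expects the reaction that is worst for it, and an \emph{optimistic} member
expects the best one. The \emph{gain} of a member $z$ is the utility it expects minus $u(z,\A)$.

\begin{definition}[Approximate Setwise Stability]
A \emph{tolerance} is a non-decreasing function $g:\{0,1,2,\dots\}\to[0,\infty]$. A coalition
\emph{$g$-blocks} $\A$ if it has a deviation in which every member $z$ gains more than
$g(\ceil{s(z,\A)})$. A matching is \emph{$g$-stable} if no coalition $g$-blocks it.
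\end{definition}

Doing nothing is a possible reaction, so neutral $g$-stability implies pessimistic $g$-stability.
Stability is neutral unless we say otherwise.

\begin{definition}[Summable Tolerance]
A tolerance $g$ is \emph{summable} if it is positive and $\sum_{k\ge0}1/g(k)\le1$, where $1/\infty=0$.
\end{definition}

A summable tolerance satisfies $g(k)\ge k+1$. Our main example is
\[
g_0(k)=(k+1)\,\ell(\ell+1),\qquad\text{where $\ell$ is the number of binary digits of $k+1$.}
\]
The reciprocals of the $\ell$-digit numbers sum to at most one, so
$\sum_k 1/g_0(k)\le\sum_{\ell\ge1}1/(\ell(\ell+1))=1$. Also $g_0(k)=O((k+1)\log^2(k+2))$. Statements
about running time assume that $\Pi$ is rational and that $g(k)$ is rational or infinite and can be
computed in time polynomial in $k$ and the size of the game.

For a summable $g$, define $h_g(s)=\int_0^s dt/g(\lfloor t\rfloor)$. This function is concave and
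non-decreasing, with $h_g(0)=0$ and $h_g\le1$. Its slope on $[0,\ceil{s}+1]$ is at least
$1/g(\ceil s)$. In particular,
\begin{equation}\label{eq:slope}
h_g(s+v)-h_g(s)\ \ge\ \frac{v}{g(\ceil{s})}\qquad\text{for all } s\ge0,\ 0\le v\le1 .
\end{equation}

\section{Many-to-Many Matchings}

In this section the quotas are arbitrary, so one-to-one games are included. We first analyze an abstract
process with budgets and prices. We then apply it to non-negative values and to values of arbitrary
sign. Finally, we give a sharper bound for games without quotas.

\subsection{The Budget Process}

Consider a finite set of \emph{items}, each with one or two \emph{holders} in $N$. Every agent $z$ has
a monotone submodular function $v_z$ on sets of items, with $v_z(\emptyset)=0$. Except in
Corollary~\ref{cor:networks}, it will be additive and non-negative. Fix $\eta<1/4$ and a concave
non-decreasing function $h:[0,\infty)\to[0,\eta]$ with $h(0)=0$.

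A state of the process consists of a positive integer \emph{budget} $b_z$ for each agent and an ordered
list $I$ of distinct items. We write $b(B)=\sum_{z\in B}b_z$. The \emph{welfare} of a set $S$ of items
is
\[
\Psi(S)=\sum_{z\in N}b_z\,h(v_z(S)).
\]
Since $h$ is concave and non-decreasing, $\Psi$ is monotone and submodular. If $I=(t_1,\dots,t_r)$, the
\emph{price} of $t_j$ is
\[
p(t_j)=\Psi(\{t_1,\dots,t_j\})-\Psi(\{t_1,\dots,t_{j-1}\}).
\]
Prices are always computed from the current list and budgets. They are non-negative and sum to
$\Psi(I)$. The \emph{income} $L_z$ is the total price of the items of $I$ held by $z$, and an item with
two holders counts in full for both. For a set $Q$ disjoint from $I$, let
$\Delta(Q)=\Psi(I\cup Q)-\Psi(I)$. Two kinds of step are allowed.
\begin{itemize}
\item \emph{Raise.} If $L_z>b_z$, replace $b_z$ by $\ceil{L_z}$.
\item \emph{Exchange.} Append a set $Q$ disjoint from $I$, in any order, and delete a set
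$R\subseteq I$. This is allowed if $\Delta(Q)\ge\max\{2p(R),1/n\}$, where $p(R)$ is the total price
of $R$.
\end{itemize}

\begin{lemma}\label{lem:process}
Start from any list, with all budgets equal to $1$. Along any sequence of allowed steps,
$b(N)\le n/(1-4\eta)$. For fixed $\eta$, the sequence has $O(n^2)$ steps.
\end{lemma}

\begin{proof}
The price of an item never falls while the item stays in the list. Appending does not affect it.
Deleting other items can only increase it, by submodularity. A raise can only increase it, because it
is a linear function of the budgets with non-negative coefficients.

Let $X$ be the sum, over all deletions so far, of the price that the item had when it was deleted. Let
$X_z$ be the part of this sum that comes from items held by $z$. By the first paragraph, $L_z+X_z$ never
decreases. A budget is either $1$ or the ceiling of an earlier income, so at all times
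\begin{equation}\label{eq:budget}
b_z\le 1+L_z+X_z .
\end{equation}

In an exchange, appending $Q$ increases the sum of the prices by $\Delta(Q)$. Deleting $R$ then lowers
it by at most $p(R)$. So $\Psi(I)$ increases by at least
\[
\Delta(Q)-p(R)\ \ge\ \Delta(Q)/2\ \ge\ \max\{p(R),\,1/(2n)\}.
\]
A raise does not decrease $\Psi(I)$, and $\Psi(I)\ge0$ at the start. Hence $X\le\Psi(I)$ at all times.

Sum~\eqref{eq:budget} over the agents. Every item has at most two holders, so
\[
b(N)\ \le\ n+2\Psi(I)+2X\ \le\ n+4\Psi(I)\ \le\ n+4\eta\,b(N).
\]
This gives the bound on $b(N)$. Each raise increases $b(N)$ by at least one, so there are $O(n)$ raises.
Each exchange increases $\Psi(I)\le\eta\,b(N)$ by at least $1/(2n)$, so there are $O(n^2)$ exchanges.
\end{proof}

\subsection{Neutral Stability with Non-Negative Values}

When $\Pi\ge0$, the items are the matches themselves.

\begin{theorem}\label{thm:nonneg}
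Let $g$ be a summable tolerance. Every game with $\Pi\ge0$ has a $9g$-stable matching, and one can be
computed in polynomial time.
\end{theorem}

\begin{proof}
Each match is an item held by its two endpoints. Let $v_z$ be additive with $v_z(e)=\Pi(e|z)$, and let
$h=\frac29h_g$, so that $\eta=2/9$. Start from the empty matching $\A$ and unit budgets, and repeat the
first of the following rules that applies.
\begin{enumerate}
\item If some agent has $L_z>b_z$, raise its budget.
\item If some $e=(m,w)\notin\A$ has $\Delta(\{e\})>2(b_m/q_m+b_w/q_w)$, append $e$. For each endpoint
of $e$ whose quota was full, delete its cheapest previous match.
\item Otherwise, return $\A$.
\end{enumerate}
The list is a matching after every step. When rule 2 is used, rule 1 does not apply, so the cheapest
match of an agent $z$ with a full quota has price at most $L_z/q_z\le b_z/q_z$. Also $b_z/q_z\ge1/n$.
Thus rule 2 is an allowed exchange, and by Lemma~\ref{lem:process} the algorithm stops after $O(n^2)$
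steps. The budgets are integers of size $O(n)$, so each step takes polynomial time.

Let $\A$ be the output and put $\gamma_z=g(\ceil{u(z,\A)})$. By~\eqref{eq:slope} and the failure of
rule 2, every $e=(m,w)\notin\A$ satisfies
\begin{equation}\label{eq:cert}
\sum_{z\in N}b_z\,\frac{\Pi(e|z)}{9\gamma_z}\ \le\ \frac{\Delta(\{e\})}{2}\ \le\
\frac{b_m}{q_m}+\frac{b_w}{q_w}.
\end{equation}
Let $B$ be a nonempty coalition and $F$ a matching whose endpoints all lie in $B$. Sum~\eqref{eq:cert}
over $F\setminus\A$. On the left, drop the terms of agents outside $B$, which are non-negative. On the
right, each $z\in B$ occurs at most $q_z$ times. We obtain
\[
\sum_{z\in B}b_z\,\frac{u(z,F\setminus\A)}{9\gamma_z}\ \le\ b(B).
\]
All budgets are positive, so
\begin{equation}\label{eq:some}
u(z,F\setminus\A)\le9\gamma_z\qquad\text{for some } z\in B.
\end{equation}
If $B$ deviates to $\A'$, take $F=\A'\setminus\A$. Cutting matches helps nobody, so the member given
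by~\eqref{eq:some} gains at most $9\gamma_z$.
\end{proof}

The final budgets certify the guarantee through~\eqref{eq:cert}, with one inequality for each match
outside $\A$. The guarantee is also compatible with efficiency.

\begin{corollary}
If $g$ is summable and $\Pi\ge0$, then some Pareto optimal matching is $10g$-stable.
\end{corollary}

\begin{proof}
Let $\A$ be the output above, and let $\A^*$ be a Pareto optimal matching that gives every agent at
least its utility in $\A$. Suppose that $B$ deviates from $\A^*$, and let $F$ be the set of new matches.
The member $z$ given by~\eqref{eq:some} gains at most
\[
u(z,F)\le u(z,\A)+9\gamma_z\le10\gamma_z\le10\,g(\ceil{u(z,\A^*)}).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:nonneg} does not use the two sides of the market. In a \emph{network
formation game}, $E$ is the edge set of an arbitrary graph on $N$. Networks within the quotas,
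deviations and $g$-stability are defined exactly as for matchings.

\begin{corollary}\label{cor:networks}
Consider a network formation game in which each $u(z,\cdot)$ is a monotone submodular function on the
subsets of $E$, with $u(z,\emptyset)=0$ and $u(z,\{e\})\le1$ for all $e$. For every summable $g$, a
$9g$-stable network exists and can be computed in polynomial time with value queries.
\end{corollary}

\begin{proof}
Run the same algorithm with $v_z=u(z,\cdot)$. Inequality~\eqref{eq:cert} holds with $\Pi(e|z)$ replaced
by the marginal value $u(z,\A\cup\{e\})-u(z,\A)\in[0,1]$. By monotonicity and submodularity, the gain
from a deviation is at most the sum of these marginal values over the new links. The rest of the proof
is unchanged.
\end{proof}

\subsection{Neutral Stability with Arbitrary Values}

With negative values a coalition can also gain by cutting matches, including its matches with
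outsiders. We use linear programming duality to write each surplus as a sum of non-negative values,
attached to present matches, absent matches and unused capacity.

For each $e\in E$ create two items $\on(e)$ and $\off(e)$, both held by the endpoints of $e$. For each
agent $x$ create $q_x$ identical \emph{vacancies}, held by $x$. A set of items \emph{represents} $\A$ if
it consists of $\on(e)$ for all $e\in\A$, of $\off(e)$ for all $e\in E\setminus\A$, and of
$q_x-\deg_\A(x)$ vacancies of each agent $x$.

\begin{lemma}\label{lem:dual}
For every agent $z$, one can compute in polynomial time a non-negative additive function $v_z$ on the
items with the following properties.
\begin{enumerate}
\item[(a)] If $I$ represents $\A$, then $v_z(I)=s(z,\A)$.
\item[(b)] $\Pi(e|z)\le v_z(\on(e))\le3$ for every $e\in E$.
\item[(c)] If $Q$ consists of $\off(e)$ and one vacancy of each endpoint of $e$, then
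$-\Pi(e|z)\le v_z(Q)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The incidence matrix of a bipartite graph is totally unimodular. So by duality $-\min_\A u(z,\A)$ is the
optimal value of
\[
\min\ \sum_{x\in N}q_xy_x+\sum_{e\in E}r_e\quad\text{subject to}\quad y,r\ge0,\quad
y_m+y_w+r_e\ge-\Pi(e|z)\ \text{ for all } e=(m,w)\in E.
\]
Take an optimal solution. Since $|\Pi|\le1$, replacing $y_x$ by $\min\{y_x,1\}$ preserves feasibility,
so we may assume $y_x\le1$. Optimality gives $r_e=\max\{0,-\Pi(e|z)-y_m-y_w\}$.

Give each vacancy of $x$ the value $y_x$, and let
\[
v_z(\off(e))=r_e,\qquad v_z(\on(e))=\Pi(e|z)+y_m+y_w+r_e=\max\{0,\Pi(e|z)+y_m+y_w\}.
\]
Part (b) is immediate. In part (c), $v_z(Q)=\max\{y_m+y_w,-\Pi(e|z)\}$. If $I$ represents $\A$, then
each $r_e$ is counted once in $v_z(I)$ and each $y_x$ is counted $q_x$ times. Hence
$v_z(I)=u(z,\A)+\sum_xq_xy_x+\sum_er_e=s(z,\A)$.
\end{proof}

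\begin{theorem}\label{thm:signed}
Let $g$ be a summable tolerance. Every matching game with additive externalities has a $64g$-stable
matching, and one can be computed in polynomial time.
\end{theorem}

\begin{proof}
Use the items and values of Lemma~\ref{lem:dual}, and let $h(s)=\frac{15}{64}h_g(s/3)$, so that
$\eta=15/64<1/4$. By~\eqref{eq:slope} and the monotonicity of $g$,
\begin{equation}\label{eq:slope3}
h(s+v)-h(s)\ \ge\ \frac{5v}{64\,g(\ceil s)}\qquad\text{for all } s\ge0,\ 0\le v\le3 .
\end{equation}

The list $I$ will represent a matching $\A$ after every step. Initially $\A$ is empty and all budgets
are $1$. For $e\notin\A$, let $Q_e=\{\on(e)\}$. For $e\in\A$, let $Q_e$ consist of $\off(e)$ and one
vacancy of each endpoint of $e$, chosen among those not in $I$. The \emph{slots} of an agent $x$ are its
vacancies in $I$ and the items $\on(f)$ for its matches $f\in\A$. There are exactly $q_x$ of them.
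Repeat the first of the following rules that applies.
\begin{enumerate}
\item If some agent has $L_z>b_z$, raise its budget.
\item If some $e\in\A$ has $\Delta(Q_e)>2p(\on(e))+1/n$, cut $e$: append $Q_e$ and delete $\on(e)$.
\item If some $e=(m,w)\notin\A$ has
\[
\Delta(Q_e)>2\bigl(p(\off(e))+b_m/q_m+b_w/q_w\bigr),
\]
form $e$ by the following single exchange. Append $\on(e)$, and delete $\off(e)$, the cheapest slot of
$m$ and the cheapest slot of $w$. For each deleted slot of the form $\on(f)$, also append $\off(f)$ and
a vacancy of the other endpoint of $f$.
\item Otherwise, return $\A$.
\end{enumerate}
Rule 2 is an allowed exchange. In rule 3 the cheapest slot of an endpoint $x$ has price at most
$L_x/q_x\le b_x/q_x$, and the appended set contains $Q_e$. By monotonicity of $\Psi$, this exchange is
allowed as well. Lemma~\ref{lem:process} shows that the algorithm stops after $O(n^2)$ steps, each of
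which takes polynomial time.

Let $\A$ be the output, put $\gamma_z=g(\ceil{s(z,\A)})$, and suppose that $B$ deviates to $\A'$. Let
$D$ be the set of matches that are formed or cut. By parts (b) and (c) of Lemma~\ref{lem:dual},
\[
u(z,\A')-u(z,\A)\le\sum_{e\in D}v_z(Q_e)\qquad\text{for every } z .
\]
By part (a) and~\eqref{eq:slope3}, we have $\Delta(Q_e)\ge\sum_{z\in B}5b_zv_z(Q_e)/(64\gamma_z)$.
Therefore
\begin{equation}\label{eq:lowerD}
\sum_{z\in B}5b_z\,\frac{u(z,\A')-u(z,\A)}{64\gamma_z}\ \le\ \sum_{e\in D}\Delta(Q_e).
\end{equation}

Since rules 2 and 3 do not apply, each $\Delta(Q_e)$ is at most its threshold. We add up the three kinds
of terms in these thresholds.
\begin{itemize}
\item The items $\on(e)$ for cut matches and $\off(e)$ for new matches are distinct items of $I$, and
each has a holder in $B$. Their doubled prices sum to at most $2\sum_{z\in B}L_z\le2b(B)$.
\item New matches have both endpoints in $B$, and a member $x$ has at most $q_x$ of them. The terms
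$2b_x/q_x$ sum to at most $2b(B)$.
\item At most $n|B|$ matches are cut. The terms $1/n$ sum to at most $|B|\le b(B)$.
\end{itemize}
The right side of~\eqref{eq:lowerD} is thus at most $5b(B)$. It follows that some $z\in B$ gains at most
$64\gamma_z$.
\end{proof}

The choice $g=g_0$ gives the bound in the abstract. If we allow a mild dependence on the market, the
bound becomes linear in the surplus.

\begin{corollary}
In every game one can compute in polynomial time a matching $\A$ at which every deviating coalition has
a member $z$ who gains $O(\log n)\cdot(s(z,\A)+1)$.
\end{corollary}

\begin{proof}
No surplus exceeds $|E|\le n^2$. Let $H=\sum_{j=1}^{|E|+1}1/j$, and apply Theorem~\ref{thm:signed} with
$g(k)=H\cdot(k+1)$ for $k\le|E|$ and $g(k)=\infty$ otherwise.
\end{proof}

\subsection{Neutral Stability without Quotas}

Even without quotas, a tolerance that works for all games has to grow linearly.

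\begin{example}\label{ex:three}
Take three groups, each made of $2k$ disjoint couples $(m,w)$. The match of a couple is worth $1$ to
every agent in its own group and $-1$ to every agent in the other two groups. All other matches are
worthless. If $a_j$ couples of group $j$ are matched, then the agents of that group have surplus
$a_j+\sum_{i\ne j}(2k-a_i)$. Say that $a_1$ is the smallest of the three numbers.

If $a_1\le k$, the unmatched couples of group $1$ have surplus at most $4k$, and all their members gain
at least $k$ by forming their matches. If $a_1>k$, every surplus is at most $4k$, and everybody gains
$k$ when $k$ couples in each group separate. So a $g$-stable matching exists only if $g(4k)\ge k$.
\end{example}

In this setting linear growth is also enough. We use the recent solution of the Koml\'os problem by
Guo, Fang and Lu~\cite{GFL1} (see also~\cite{KL}). It states that there is an absolute constant $\kappa$
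such that any finite family of vectors $a_e\in\mathbb{R}^n$ with $\|a_e\|_2\le1$ has signs
$\chi_e\in\{-1,1\}$ with $\|\sum_e\chi_ea_e\|_\infty\le\kappa$. For a suitable absolute $\kappa$, the
signs can be found in deterministic polynomial time in the unit-cost real-RAM model~\cite{GFL2}.

This theorem does not apply to the values directly, because one match may affect every agent. We first
rank the agents, and ask each agent to veto only the coalitions in which it has the highest rank.

\begin{theorem}\label{thm:noquota}
There is an absolute constant $C$ such that every game without quotas has a $g$-stable matching for
$g(k)=k+C\sqrt{k+1}\,\ln(k+2)$. It can be computed in polynomial time in the unit-cost real-RAM model.
\end{theorem}

\begin{proof}
Given a ranking of the agents, let $E_z$ be the set of matches with at least one endpoint ranked no
higher than $z$. Define
\[
D_z=\sum_{e\in E_z}|\Pi(e|z)|,\qquad \Phi=\sum_{z\in N}h_{g_0}(D_z)\in[0,n].
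\]
Start from any ranking. As long as moving the two endpoints of some match to the two top positions
lowers $\Phi$ by at least one, make this move. There are at most $n$ moves. Consider the final ranking,
and put $\gamma_z=g_0(\ceil{D_z})$.

Fix $e=(m,w)$ and consider the effect of moving $m$ and $w$ to the top. Their two terms of $\Phi$ would
grow by at most $2$ in total. For every other $z$, the set $E_z$ would gain no match and would not
contain $e$ afterwards. So if $e\in E_z$, the term of $z$ would fall by at least $|\Pi(e|z)|/\gamma_z$.
Since the move is not made, these quantities sum to less than $3$. The corresponding quantities for $m$
and $w$ are at most $1$ each, and so
\[
\sum_{z:\,e\in E_z}\frac{|\Pi(e|z)|}{\gamma_z}\ \le\ 5 .
\]

Let $a_e\in\mathbb{R}^N$ have coordinate $\Pi(e|z)/\sqrt{5\gamma_z}$ if $e\in E_z$, and coordinate $0$
otherwise. Since $\Pi(e|z)^2\le|\Pi(e|z)|$, we have $\|a_e\|_2\le1$. Take Koml\'os signs $\chi$ and let
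$\A=\{e:\chi_e=1\}$.

Call $e$ \emph{favourable} to $z$ if $\chi_e\Pi(e|z)>0$. As there are no quotas, $s(z,\A)$ is the sum of
$|\Pi(e|z)|$ over all favourable $e$. Write $D_z=F_z+U_z$, where $F_z$ is the part that comes from
favourable matches. Then $F_z\le s(z,\A)$ and
\[
|F_z-U_z|=\Bigl|\sum_{e\in E_z}\chi_e\Pi(e|z)\Bigr|\le\varepsilon_z,
\qquad\text{where }\varepsilon_z=\kappa\sqrt{5\gamma_z}.
\]

Suppose that $B$ deviates, and let $z$ be its highest ranked member. Every match that is formed or cut
lies in $E_z$, and changing a favourable match does not help $z$. So $z$ gains at most
$U_z\le s(z,\A)+\varepsilon_z$.

It remains to bound $\varepsilon_z$. We have $\varepsilon_z=O(\sqrt{D_z+1}\,\ln(D_z+2))$, and hence
$\varepsilon_z\le D_z/2+C_1$ for an absolute constant $C_1$. Together with
$D_z\le2s(z,\A)+\varepsilon_z$, this gives $D_z\le4s(z,\A)+2C_1$. Thus
$\varepsilon_z=O(\sqrt{s(z,\A)+1}\,\ln(s(z,\A)+2))$.
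\end{proof}

\section{One-to-One Matchings}

Theorems~\ref{thm:nonneg} and~\ref{thm:signed} apply to one-to-one games. In this section we examine the
limits of these guarantees under each of the three attitudes. Our one-to-one constructions have
$\Pi\ge0$. They remain valid if all the pairs that we do not list are admitted as worthless matches.

\subsection{Neutral Stability}

For $\Pi\ge0$, a pairwise stable matching can be computed by ignoring the externalities~\cite{BMRLJ}.
Such a matching can be arbitrarily unstable against larger coalitions.

\begin{example}\label{ex:pairwise}
Let $M=\{m_1,\dots,m_t\}$ and $W=\{w_1,\dots,w_t\}$, with $t\ge3$ and indices modulo $t$. The match
$(m_i,w_i)$ is worth $1$ to its endpoints and $0$ to everybody else. The match $(m_i,w_{i+1})$ is worth
$0$ to its endpoints and $1$ to everybody else. The matches of the first kind form a pairwise stable
matching in which all utilities are $1$. By switching to the second kind, the grand coalition raises
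every utility to $t-1$.
\end{example}

The next theorem shows that Theorem~\ref{thm:nonneg}, applied with $g_0$, is optimal up to a factor
$O(\log^2 (k+2))$.

\begin{theorem}\label{thm:lower}
If every one-to-one game with values in $\{0,1\}$ has a $g$-stable matching, then $g(k)\ge k$ for
all $k\ge1$.
\end{theorem}

\begin{proof}
Take $r=2(k+1)^2$ groups. Group $i$ consists of agents $m_{i,\ell}\in M$ and $w_{i,j,\ell}\in W$, for all
$\ell\le k$ and $j\ne i$. The match $(m_{i,\ell},w_{i,j,\ell})$ \emph{serves} group $j$: it is worth $1$
to all agents of that group and $0$ to the others.

Fix a matching. The agents of a group have a common integer utility, and these $r$ utilities sum to at
most $rk$. So the number $t$ of groups with utility at most $k$ satisfies $t\ge r/(k+1)=2k+2$. Each
group serves at most $k$ others, and $tk<t(t-1)/2$. Hence among these $t$ groups there are two, $i$ and
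$j$, neither of which serves the other.

Let the agents $m_{i,\ell}$, $w_{i,j,\ell}$, $m_{j,\ell}$ and $w_{j,i,\ell}$, for $\ell\le k$, cut their
matches and form the $2k$ matches by which $i$ and $j$ serve each other. The cut matches were worthless
to both groups. Every member had utility at most $k$ and gains exactly $k$, so the matching is
$g$-blocked if $g(k)<k$.
\end{proof}

\subsection{Optimistic Stability}

Under optimism there is no size-independent guarantee.

\begin{theorem}\label{thm:opt}
Let $g$ be a tolerance with $g(0)<\infty$. There is a one-to-one game with values in $\{0,1\}$ that has
no optimistic $g$-stable matching. There is also such a game without quotas, with values in
$\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Fix an integer $k>g(0)$. For the first game take couples $(x_j,y_j)$ for $j\le k+1$, and further agents
$m_\ell$ and $w_{\ell,j}$ for $\ell\le k$. The match $(m_\ell,w_{\ell,j})$ is worth $1$ to $x_j$ and
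$y_j$ only. The matches $(x_j,y_j)$ are admissible and worthless. In any matching some couple has
utility $0$. It deviates by forming its own match, or by cutting it if it is present. Both members
expect the outsiders to form all $k$ matches that they like, and so both gain $k$.

For the second game take $k$ disjoint matches. For each subset $S$ of them add a new couple, whose
members value the matches in $S$ at $-1$ and the other $k-|S|$ matches at $1$. If exactly the matches in
$S$ are present, this couple has surplus $0$. It deviates as before and expects to gain $k$.
\end{proof}

\subsection{Pessimistic Stability}

Our positive results hold under pessimism, and one might hope for stronger statements there. One
possibility is a purely multiplicative guarantee. Another is to take the largest \emph{external} value
as the unit, and to allow arbitrary values for an agent's own matches, as Gale and Shapley do. Both are
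impossible.

\begin{theorem}\label{thm:pess}
Let $g$ be any tolerance with finite values. There is an unscaled one-to-one game with non-negative
integer values, in which $\Pi(e|z)\le1$ whenever $z$ is not an endpoint of $e$, that has no pessimistic
$g$-stable matching.

In particular, for every $\alpha\ge1$ there is a one-to-one game with $\Pi\ge0$ in which, at every
matching, some coalition can guarantee each member more than $\alpha$ times its utility.
\end{theorem}

\begin{proof}
Choose integers $0=c_0<c_1<\dots<c_5$ with $c_{t+1}>c_t+g(c_t)$. An agent whose utility moves from at
most $c_t$ to at least $c_{t+1}$ gains more than its tolerance.

For $1\le i\le c_2$ take agents $x_i\in M$ and $x_i',o_i\in W$. For $1\le j\le c_4$ take $y_j\in M$ and
$y_j',d_j\in W$. We call the $x_i,x_i'$ \emph{leaders} and the $y_j,y_j'$ \emph{followers}. The matches
and their non-zero values are as follows.
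\begin{itemize}
\item The \emph{leader match} $(x_i,x_i')$ is worth $1$ to every follower.
\item The \emph{follower match} $(y_j,y_j')$ is worth $1$ to every leader.
\item The match $(x_i,o_i)$ is worth $c_3$ to $x_i$ and $c_1$ to $o_i$.
\item The match $(y_j,d_j)$ is worth $c_1$ to $y_j$ and $c_2$ to $d_j$.
\item For all $i$ and $j$, the match $(x_i,d_j)$ is worth $c_5$ to $x_i$ and $c_1$ to $d_j$.
\end{itemize}
Fix a matching $\A$. In each deviation below we count only the value of the newly formed matches, which
no reaction can take away.

Suppose first that $\A$ contains a leader match $(x_i,x_i')$. The utility of $x_i$ is then the number
$\varphi\le c_4$ of follower matches. If $\varphi<c_2$, then $x_i$ blocks with $o_i$, whose utility
is~$0$. If $\varphi\ge c_2$, then at least $c_2$ agents $d_j$ are not matched to $y_j$, and at most
$c_2-1$ of them are matched to leaders. One of them has utility $0$ and blocks with $x_i$.

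Suppose now that $\A$ contains no leader match. If some $(y_j,d_j)$ is absent, then $y_j$ has utility
$0$ and $d_j$ has utility at most $c_1$, so this pair blocks. Otherwise there is no follower match and
no match $(x_i,d_j)$. Every leader then has utility at most $c_3$, and every follower at most $c_1$.
They block together by forming all leader and follower matches, which give $c_4$ to each leader and
$c_2$ to each follower.

For the last statement take $g(k)=(\alpha-1)k$.
\end{proof}

Table~\ref{tab:summary} collects the bounds of this section and the previous one.

\begin{table}[ht]
\centering
\caption{Growth of the tolerance $g(k)$, as $k\to\infty$, that works for all games in a class}
\label{tab:summary}
\medskip
\begin{tabular}{||l||c|c|c||}
\hline\hline
\textit{Class of games} & \textit{Neutral} & \textit{Optimistic} & \textit{Pessimistic}\\ \hline
Many-to-many, no quotas & $\Theta(k)$ & no finite $g$ & at most $k+o(k)$\\ \hline
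One-to-one & $\Omega(k)$, $O(k\log^2k)$ & no finite $g$ & $O(k\log^2k)$\\ \hline
Arbitrary quotas & $\Omega(k)$, $O(k\log^2k)$ & no finite $g$ & $O(k\log^2k)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}

The additive model and its analysis under the three attitudes are due to Br\^anzei \emph{et
al.}~\cite{BMRLJ}. Sasaki and Toda~\cite{ST} prove that pairwise stable matchings exist in one-to-one
markets with externalities when deviating pairs fear the worst. Hafalir~\cite{Haf} and Nicol\`o, Salmaso
and Saulle~\cite{NSS} refine the conjectures of such pairs. Pycia and Yenmez~\cite{PY} obtain exact
stability with externalities under a substitutes condition, and Rostek and Yoder~\cite{RY} under
complementarity. Our theorems give approximate stability only, but they allow coalitions of every size
and every additive profile. For networks, our deviations are those of strong stability~\cite{DM,JN}.

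Other routes to existence use convexity~\cite{Scarf}, large markets~\cite{CKK}, bounds on the number of
types and the size of effective groups~\cite{KW}, or small changes to capacities~\cite{NV}. Our
matchings are deterministic and respect the quotas exactly. Anshelevich, Das and Naamad~\cite{ADN}
study approximate pairwise stability without externalities. We know of no earlier size-independent
guarantee against arbitrary coalitions in the additive model.

The closest work in method is on the core for indivisible public goods. Fain, Munagala and
Shah~\cite{FMS} measure the error in units of the most valuable element and obtain size-independent
bounds by local search on a smoothed Nash welfare, also when the outcome is a matching. We borrow both
ideas. Munagala \emph{et al.}~\cite{MSWW} treat committees with submodular utilities. In those models
the power of a coalition is given by its share of the population, so the weights of the agents are known
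in advance. In a matching game a coalition controls particular matches, and suitable weights have to be
found together with the matching. Lemma~\ref{lem:process} addresses this difficulty.

Charging the beneficiaries of a match personal prices follows the idea of Lindahl
equilibrium~\cite{Foley}, and incomes that rise with prices appear in auction algorithms for exchange
markets~\cite{GK}. The rule of evicting edges only for an edge of twice their weight, and the pricing of
items by their marginal values in order of arrival, come from streaming
algorithms~\cite{FKMSZ,CK,CGQ}. What we add is the feedback from prices to budgets, and its control by a
bounded concave function.

\section{Discussion}

We showed that every matching game with additive externalities has an efficiently computable matching
that is approximately setwise stable for neutral and pessimistic agents. The tolerance of an agent
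depends only on its own surplus and on its largest absolute value for a single match. The guarantee says
most when externalities are individually small and large in total. It says little when one partnership
outweighs all externalities together, and Theorem~\ref{thm:pess} shows that this dependence cannot be
removed in general. It is also weaker when an agent's worst matching is very bad, since its surplus is
then large.

The main remaining question is whether the logarithmic factor is needed in the presence of quotas. Every
positive tolerance with $\sum1/g(k)<\infty$ works after multiplication by a constant, including those of
order $k\log^{1+\varepsilon}k$. Under neutral reasoning no sublinear tolerance works. We have not
settled the linear case, where the series diverges and the proof of Lemma~\ref{lem:process} breaks down.
The best leading constant without quotas is also open, as is the question of whether pessimistic agents
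admit a sublinear tolerance that is independent of the size of the market.

\end{document}
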